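# A zero–one law for the bias of approximate Metropolis–Hastings algorithms with a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the acceptance probabilities of a Metropolis–Hastings algorithm are computed with error at most $s$. For geometrically ergodic chains, Rudolf and Schweizer proved a bias bound linear in $s$ under a moment condition on the proposal. We determine how far this result extends in total variation. For every chain with a spectral gap, the worst-case bias is either of exact order $s$ or equal to one for every $s>0$. If a proposal from stationarity has a density with respect to the target, the first case occurs exactly when all sufficiently accurate approximations have a stationary density. The underlying estimate is optimal, up to a universal constant, in its dependence on the tolerances and the gap. We deduce that, in total variation, the moment condition can be replaced by a logarithmic moment, and by no moment of smaller order. The second case occurs for Cauchy random walk proposals on a Gaussian target, and for a geometrically ergodic random walk Metropolis algorithm with Gaussian proposals in the plane.

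## 1. Introduction

The accept–reject decision is often the most expensive part of a Metropolis–Hastings algorithm. Approximate algorithms base it on a subsample of the data or on a Monte Carlo estimate of the target density. A typical guarantee, provided for example by the adaptive subsampling scheme of [4], is that the implemented acceptance probability $\beta(x,y)$ differs from the correct one $\alpha(x,y)$ by at most a prescribed number $s$. We ask what this guarantee implies for the bias.

For geometrically ergodic chains, Rudolf and Schweizer [19, Corollary 4.2] give the following answer. Let the exact kernel be $V$-uniformly ergodic with Lyapunov function $V$, and let the proposal $Q$ satisfy

$$
\lambda:=1+\sup_x\int \frac{V(y)}{V(x)}\,Q(x,dy)<\infty. \tag{1.1}
$$

Then the exact and approximate $n$th step distributions differ by $O(s)$ in $V$-norm, uniformly in $n$. Condition (1.1) also constrains moves that the exact algorithm almost always rejects. It is natural to expect that weaker conditions lead to slower rates, such as $s\log(1/s)$ or $\sqrt s$.

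We show that no intermediate worst-case rate exists. Let $b(s)\in[0,1]$ be the largest total variation distance from the target that an approximation with tolerance $s$ can reach when started in the target. Our main result, Theorem 3.1, implies that a chain with spectral gap $g>0$ satisfies

$$
b(s)\le \frac{63\,s}{g\,t\,(1-b(t))^2}\qquad\text{whenever } b(t)<1 .
$$

Thus any non-trivial bound at one tolerance $t$ gives a linear bound at all tolerances. No Lyapunov function or small set is assumed. Theorem 3.2 shows, under an absolute continuity condition on the proposal, that the linear bound fails only if arbitrarily accurate approximations can lack a stationary density. Theorem 3.3 shows that the factor $s/(gt)$ in Theorem 3.1 is optimal.

In Section 4 we decide the alternative in several settings. For the total variation bias, the ratio in (1.1) can be replaced by its logarithm, and this is best possible. On a standard Gaussian target, a random walk Metropolis algorithm with a symmetric increment density bounded below near zero has linear bias exactly when its increments have a finite mean. Light-tailed proposals alone give no protection. We construct a smooth target on $\mathbb R^2$ for which the Gaussian random walk Metropolis algorithm is geometrically ergodic, but arbitrarily small acceptance errors can leave it without a stationary distribution.

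All lower bounds concern the worst approximation with a given tolerance. A particular algorithm may behave better.

### 1.1. Related literature

Linear bounds for uniformly ergodic chains follow from [15], see also [1, 4, 10]. The closest work besides [19] is that of Medina-Aguayo, Lee and Roberts [12]. Their condition (P1\*) is (1.1), and they verify it for certain random walk algorithms whose increments have an exponential moment. Other results beyond uniform ergodicity assume a geometric drift condition for the perturbed chain, restrict that chain to a subset, or measure the perturbation in a stronger norm [6, 8, 13, 16]. The weak perturbation bounds of [6] and [19, Theorem 3.2] carry a logarithmic factor. These results give sufficient conditions. We are not aware of an earlier dichotomy or characterization.

Small perturbations are known to be able to destroy geometric ergodicity, see [17] for roundoff errors. Transient noisy Metropolis–Hastings chains appear in [12, Section 2]. Those examples satisfy (1.1), so they need acceptance errors that are not uniformly small. Adversarial perturbations of random walks on finite graphs are studied in [3, 21], and adversarial modifications on a bounded set in [5].

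Our proofs use standard tools: the Bellman operator and the mixing of occupation measures from Markov decision theory [2], optimal stopping, and the easy half of Cheeger's inequality [11]. The main new step is Lemma 3.1, which uses the contact set of an optimal stopping problem in place of a small set.

## 2. Worst-case bias

Let $G$ be a Polish space, $Q$ a transition kernel on $G$, and $\pi$ a probability measure that is not a point mass. All sets and functions are measurable. We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, which is half the total variation norm used in [19]. For $\beta\colon G\times G\to[0,1]$ define the transition kernel $P_\beta$ by

$$
P_\beta f(x)=f(x)+\int \beta(x,y)\,\big(f(y)-f(x)\big)\,Q(x,dy).
$$

We fix an acceptance probability $\alpha$ for which $F(dx,dy)=\alpha(x,y)\,\pi(dx)Q(x,dy)$ is symmetric, and set $P=P_\alpha$. This covers the Metropolis–Hastings rule and Barker's rule. The Dirichlet form is

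$$
\mathcal E(f,h)=\pi\big(f\,(h-Ph)\big)=\frac12\int \big(f(y)-f(x)\big)\big(h(y)-h(x)\big)\,F(dx,dy).
$$

The following assumption is in force throughout.

**Assumption 2.1 (Spectral gap).** The largest number $g$ with $g\operatorname{Var}_\pi(f)\le\mathcal E(f,f)$ for all bounded $f$ is positive.

We always have $g\le2$, and indicator functions give

$$
F(A\times A^c)\ge g\,\pi(A)\pi(A^c). \tag{2.1}
$$

For $s\in(0,1]$ let $\mathcal A_s$ be the set of all $\beta\colon G\times G\to[0,1]$ with $|\beta-\alpha|\le s$. The *worst-case bias* is

$$
b(s)=\sup_{\beta\in\mathcal A_s}\ \sup_{n\in\mathbb N}\ \|\pi P_\beta^n-\pi\|.
$$

We also use a smaller quantity, which only counts errors that persist in the long run from every starting point:

$$
\omega_\beta(A)=\inf_{x\in G}\liminf_{n\to\infty}\frac1n\sum_{j=0}^{n-1}P_\beta^j(x,A),\qquad
a(s)=\sup_{\beta\in\mathcal A_s}\ \sup_A\ \big(\omega_\beta(A)-\pi(A)\big).
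$$

Both $a$ and $b$ are nondecreasing. Fatou's lemma gives $0\le a(s)\le b(s)\le1$, and also $\omega_\beta(A)\le\mu(A)$ for every stationary distribution $\mu$ of $P_\beta$.

**Lemma 2.1.** *If $U\colon G\to[0,\infty)$ satisfies $P_\beta U\le U-c+c'\mathbf 1_S$ with $c,c'>0$, then $\omega_\beta(S)\ge c/c'$.*

*Proof.* Iteration gives $0\le P_\beta^nU(x)\le U(x)-cn+c'\sum_{j<n}P_\beta^j(x,S)$. ∎

For bounded $f$ and $t\in(0,1]$ let $H_tf(x)=\sup_{\beta\in\mathcal A_t}P_\beta f(x)$. The supremum is attained for all $x$ simultaneously by taking $\beta=\min\{1,\alpha+t\}$ where $f(y)>f(x)$ and $\beta=(\alpha-t)_+$ elsewhere. Hence

$$
H_tf(x)=Pf(x)+\int\Big[\min\{t,1-\alpha\}\big(f(y)-f(x)\big)_++\min\{t,\alpha\}\big(f(x)-f(y)\big)_+\Big]Q(x,dy). \tag{2.2}
$$

The operator $H_t$ is monotone, fixes constants, and is continuous under bounded pointwise convergence. Finally, set

$$
J(f)=\int\big(f(y)-f(x)\big)_+\,\pi(dx)Q(x,dy).
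$$

**Lemma 2.2.** *For bounded $f$ we have $t\,J(f)\le\pi(H_tf)-\pi(f)$. If also $f\ge0$, then $g\,\pi(f=0)\,\pi(f)\le J(f)$.*

*Proof.* In (2.2) use $\min\{t,1-\alpha\}\ge t(1-\alpha)$ and $\min\{t,\alpha\}\ge t\alpha$, and integrate with respect to $\pi$. By symmetry, $(f(x)-f(y))_+$ and $(f(y)-f(x))_+$ have the same integral under $F$. The two resulting terms therefore add up to $tJ(f)$.

For $f\ge0$, symmetry of $F$ and (2.1) give

$$
J(f)\ge\int_0^\infty F\big(\{f\le r\}\times\{f>r\}\big)\,dr\ge g\,\pi(f=0)\int_0^\infty\pi(f>r)\,dr. \qquad ∎
$$

## 3. Perturbation bounds

### 3.1. The zero–one law

We first bound functions that behave like exit times from sets of small probability.

**Lemma 3.1.** *Let $t\in(0,1]$ and $\theta:=1-a(t)>0$. Let $w\ge0$ be bounded, with $H_tw\ge w-1$ and $\pi(w>0)\le\theta/4$. Then*

$$
\pi(w)+\pi Q(w)\le K:=\frac{24}{g\,t\,\theta^2}.
$$

*Proof.* Put $k=4/\theta-1$. Define $T_0=w$ and $T_{n+1}=\max\{w,H_tT_n-k\}$. The sequence is nondecreasing and bounded by $\sup w$. Its limit satisfies

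$$
T=\max\{w,H_tT-k\}. \tag{3.1}
$$

Let $\Gamma=\{T=w\}$. Outside $\Gamma$ we have $H_tT=T+k$. On $\Gamma$ we have $H_tT\ge H_tw\ge T-1$. Choosing $\beta\in\mathcal A_t$ with $P_\beta T=H_tT$, we obtain

$$
P_\beta T\ge T+k-(k+1)\mathbf 1_\Gamma .
$$

Lemma 2.1, applied to $\sup T-T$, gives $\omega_\beta(\Gamma)\ge k/(k+1)=1-\theta/4$. By the definition of $a(t)$,

$$
\pi(\Gamma)\ge 1-\frac\theta4-a(t)=\frac{3\theta}4,
\qquad\text{so}\qquad
\pi(T=0)\ge\pi(\Gamma)-\pi(w>0)\ge\frac\theta2 .
$$

By (3.1) we also have $H_tT\le T+k$ everywhere. Lemma 2.2 now yields

$$
J(T)\le\frac{4}{t\theta},\qquad \pi(T)\le\frac{8}{gt\theta^2}.
$$

The assertion follows from $w\le T$, $\ \pi Q(T)\le\pi(T)+J(T)$ and $g\theta\le2$. ∎

**Theorem 3.1 (Extrapolation from one tolerance).** *Let Assumption 2.1 hold and suppose that $a(t)<1$ for some $t\in(0,1]$. Then, for all $s\in(0,1]$,*

$$
b(s)\le\frac{63\,s}{g\,t\,(1-a(t))^2}. \tag{3.2}
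$$

*Moreover, for every initial distribution $p_0$ and every $\beta\in\mathcal A_s$,*

$$
\sup_n\|p_0P_\beta^n-p_0P^n\|\le b(s)+2s\sum_{j=0}^\infty\|p_0P^j-\pi\|. \tag{3.3}
$$

*Proof.* Let $\theta$ and $K$ be as in Lemma 3.1. If $sK>1$, then (3.2) is trivial. Assume therefore that $sK\le1$, which implies $s\le t$.

Fix $\beta\in\mathcal A_s$, $n\in\mathbb N$ and a set $B$, and put

$$
W=\sum_{j=0}^{n-1}P_\beta^j\mathbf 1_B,\qquad I=\int|W(y)-W(x)|\,\pi(dx)Q(x,dy)<\infty.
$$

Then $P_\beta W-W=P_\beta^n\mathbf 1_B-\mathbf 1_B$ takes values in $[-1,1]$, and $\pi(|P_\beta W-PW|)\le sI$. Since $\pi P=\pi$, it follows that

$$
|\pi P_\beta^n(B)-\pi(B)|\le sI,\qquad \pi(|W-PW|)\le1+sI. \tag{3.4}
$$

To bound $I$, choose quantiles $M_\pm$ with

$$
\pi(W>M_+)\le\frac\theta4\le\pi(W\ge M_+),\qquad \pi(W<M_-)\le\frac\theta4\le\pi(W\le M_-).
$$

We have $\Delta:=M_+-M_-\ge0$, because the sets $\{W>M_+\}$ and $\{W<M_-\}$ cannot cover $G$. Write $W=u+w_+-w_-$, where

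$$
w_+=(W-M_+)_+,\qquad w_-=(M_--W)_+,\qquad u=\min\{M_+,\max\{M_-,W\}\}.
$$

Jensen's inequality gives $H_tw_\pm\ge P_\beta w_\pm\ge w_\pm-1$. Lemma 3.1 thus applies to both $w_+$ and $w_-$, and

$$
I\le\Delta+2K. \tag{3.5}
$$

The function $u$ takes each of the values $M_\pm$ with probability at least $\theta/4$, so $\operatorname{Var}_\pi(u)\ge\theta\Delta^2/8$. It is a nondecreasing $1$-Lipschitz function of $W$, so $\mathcal E(u,u)\le\mathcal E(u,W)$. Subtracting $(M_++M_-)/2$ from $u$ and using (3.4), we get

$$
\frac{g\theta\Delta^2}{8}\le\mathcal E(u,W)\le\frac\Delta2\,(1+sI).
$$

Hence $\Delta\le 4(1+sI)/(g\theta)\le K(1+sI)/6\le(K+I)/6$. With (3.5) this gives $I\le13K/5$, and (3.4) proves (3.2).

For (3.3) use the identity

$$
p_0P_\beta^n-p_0P^n=(\pi P_\beta^n-\pi)+\sum_{j=0}^{n-1}(p_0P^j-\pi)(P_\beta-P)P_\beta^{n-1-j}
$$

and the fact that $|(P_\beta-P)f|\le s$ whenever $0\le f\le1$. ∎

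**Corollary 3.1 (Zero–one law).** *Under Assumption 2.1, exactly one of the following holds.*

1. *There are constants $0<c_1\le c_2<\infty$ with $c_1s\le b(s)\le c_2s$ for all $s\in(0,1]$.*
2. *For all $s,\varepsilon\in(0,1]$ there are $\beta\in\mathcal A_s$ and a set $A$ with $\pi(A)\le\varepsilon$ and $\omega_\beta(A)\ge1-\varepsilon$. In particular, $b(s)=1$ for all $s$.*

*Proof.* The second statement says that $a\equiv1$, and it excludes the first. If it fails, Theorem 3.1 gives the upper bound. For the lower bound fix $A$ with $0<\pi(A)<1$. Let $\beta=(1-s)\alpha$ on $A\times A^c$ and $\beta=\alpha$ elsewhere. Then $\pi P_\beta(A)-\pi(A)=sF(A\times A^c)$, and (2.1) applies. ∎

We call the algorithm *stable* in the first case and *unstable* in the second. Lemma 3.1 gives a test for instability that involves only the proposal and the exact chain $(X_n)$. Let $\tau_A=\inf\{n\ge0:X_n\notin A\}$.

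**Corollary 3.2.** *Under Assumption 2.1, the algorithm is unstable if there are sets $A_n$ with $\pi(A_n)\to0$ and $\int\mathbb E_y[\tau_{A_n}]\,\pi Q(dy)\to\infty$. The integrals may be infinite.*

*Proof.* The function $w(y)=\mathbb E_y[\min\{\tau_A,N\}]$ vanishes outside $A$ and satisfies $Pw\ge w-1$. If $a(t)<1$, then Lemma 3.1 and $N\to\infty$ bound the integrals by $K$ as soon as $\pi(A_n)\le\theta/4$. ∎

**Remark 3.1.** An algorithm whose decision is wrong with probability at most $s$, given the current state, the proposal and the uniform variable, satisfies $(1-s)\alpha\le\beta\le\alpha+s(1-\alpha)$. The results of Sections 3.1 and 3.2 hold with the same proofs if $a$ and $b$ are defined through this smaller class. The first inequality of Lemma 2.2 then becomes an equality.

### 3.2. Stationary distributions

By a *stationary density* we mean the density with respect to $\pi$ of a stationary distribution.

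**Theorem 3.2.** *Let Assumption 2.1 hold and let $\pi Q\ll\pi$.*

1. *If $b(s)<1$, then for every $\beta\in\mathcal A_s$ the kernel $P_\beta$ has a stationary distribution $\pi_\beta\ll\pi$ with $\|\pi_\beta-\pi\|\le b(s)$. If also $s<g/2$, the stationary density is unique.*
2. *If the algorithm is unstable, then for every $s\in(0,1]$ there is a $\beta\in\mathcal A_s$ such that $P_\beta$ has no stationary density. If in addition $Q(x,\cdot)\ll\pi$ and $\int\alpha(x,y)Q(x,dy)>0$ for all $x$, then $\beta$ can be chosen so that $P_\beta$ has no stationary distribution.*

*In particular, the algorithm is stable if and only if, for some $s>0$, every $P_\beta$ with $\beta\in\mathcal A_s$ has a stationary density.*

*Proof.* As $\pi Q\ll\pi$, the formula $(P_\beta^*f)\pi=(f\pi)P_\beta$ defines a positive, integral-preserving operator on nonnegative functions. Call $f$ invariant if $P_\beta^*f=f$. We use two elementary facts.

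- An integrable $f\ge0$ with $P_\beta^*f\le f$ is invariant. Hence, if $f,h\ge0$ are invariant and $f$ is integrable, then $\min\{f,h\}$ and $(f-h)_+$ are invariant.
- If $f\ge0$ is invariant, then $S=\{f>0\}$ satisfies $P_\beta(x,S^c)=0$ for $\pi$-almost all $x\in S$.

*Part 1.* The existence argument is a variant of the criterion in [20]. Let $f_n$ be the density of $n^{-1}\sum_{j<n}\pi P_\beta^j$. Then

$$
\pi(|P_\beta^*f_n-f_n|)\le 2/n,\qquad \pi\big((1-f_n)_+\big)\le b(s).
$$

By Komlós' theorem [9], an $L^1$-bounded sequence has a subsequence whose arithmetic means converge almost everywhere. Let $\bar f_k\to f$ be such means. Passing to a subsequence of $(\bar f_k)$, we may assume that $P_\beta^*\bar f_k-\bar f_k\to0$ almost everywhere. Fatou's lemma gives

$$
\pi(f)\le1,\qquad P_\beta^*f\le f,\qquad \pi\big((1-f)_+\big)\le b(s)<1 .
$$

Thus $f$ is invariant and nonzero. Since $f/\pi(f)\ge f$, this normalized density has the required property.

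Suppose that $f_1\neq f_2$ are stationary densities. Then $(f_1-f_2)_+$ and $(f_2-f_1)_+$ are nonzero invariant functions with disjoint supports. One of the supports $S$ has $0<\pi(S)\le1/2$. The second fact and (2.1) give $g\pi(S)/2\le F(S\times S^c)\le s\pi(S)$, so $s\ge g/2$.

*Part 2.* Choose $\beta_n\in\mathcal A_s$ and sets $A_n$ with $\pi(A_n)\le2^{-n}$ and $\omega_{\beta_n}(A_n)\ge1-2^{-n}$. For the first claim we may assume that each $P_{\beta_n}$ has a stationary density $h_n$. Then $\int_{A_n^c}h_n\,d\pi\le2^{-n}$. Almost every point lies in only finitely many $A_n$, so $h=1+\sum_nh_n$ is finite almost everywhere, while $\pi(h)=\infty$. Define

$$
\beta(x,y)=\frac{\alpha(x,y)+\sum_nh_n(x)\beta_n(x,y)}{h(x)}
$$

where $h(x)<\infty$, and $\beta=\alpha$ elsewhere. Then $\beta\in\mathcal A_s$, and $h$ is invariant for $P_\beta$ because $P_\beta$ is affine in $\beta$.

Suppose that $P_\beta$ has a stationary density $f$. For $c>0$ the function $(cf-h)_+$ is invariant. Since $\beta(x,y)\ge\alpha(x,y)/h(x)$, its support $S$ satisfies $F(S\times S^c)=0$. By (2.1), $\pi(cf>h)\in\{0,1\}$ for every $c>0$. Hence $f/h$ is constant almost everywhere, which contradicts $\pi(f)=1$ and $\pi(h)=\infty$.

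For the last claim take any $\beta\in\mathcal A_s$ without a stationary density. The set of $x$ with $\int\beta(x,y)Q(x,dy)=0$ is $\pi$-null, since otherwise the restriction of $\pi$ to it would be stationary. Replace $\beta(x,\cdot)$ by $\alpha(x,\cdot)$ on that set, which does not change $P_\beta^*$. If $\mu$ is now stationary and $\pi(N)=0$, then

$$
\mu(N)=\int_N\Big(1-\int\beta(x,y)\,Q(x,dy)\Big)\mu(dx).
$$

This forces $\mu(N)=0$. So $\mu$ would have a density, which is impossible. ∎

### 3.3. A matching lower bound

One might hope to replace the product $1/(gt)$ in (3.2) by the sum $1/g+1/t$. The next result shows that the product is needed.

**Theorem 3.3.** *For all $h\in(0,1/6]$ and $t\in(0,1/4]$ there is a Metropolis–Hastings algorithm on $\mathbb Z$ with $h/6\le g\le3h/2$ and $a(t)\le6/7$, such that*

$$
b(s)\ge a(s)\ge\frac1{1344}\min\Big\{1,\frac{s}{gt}\Big\},\qquad s\in(0,1].
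$$

*Proof.* Let $\pi(x)=2^{-|x|}/3$, $R=2(1-t)$ and $\ell_j=\lfloor R^j\rfloor$. The proposal is as follows.

- From $x\ne0$, propose the neighbour closer to $0$ with probability $2h$ and the other neighbour with probability $h$.
- From $0$, propose each neighbour with probability $h$.
- From $j\ge1$, also propose a long jump to $-\ell_j$ with probability $1/2$.

The remaining mass stays at the current state. The Metropolis–Hastings rule accepts all neighbour moves. It rejects all long jumps, since their reversals are never proposed.

*The gap.* Let $f$ be bounded with $f(0)=0$, and put

$$
N^2=\sum_{j\ge1}\pi(j)f(j)^2,\qquad D^2=\sum_{j\ge1}\pi(j)\big(f(j)-f(j-1)\big)^2 .
$$

The triangle inequality gives $N\le D+N/\sqrt2$. The positive half-line therefore contributes $2hD^2\ge(3-2\sqrt2)hN^2\ge hN^2/6$ to $\mathcal E(f,f)$. The same holds on the negative half-line, so $g\ge h/6$. Taking $A=\{x\ge1\}$ in (2.1) gives $g\le3h/2$.

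*Tolerance $t$.* Let $U(x)=|x|+R^{x_+}$ and $\beta\in\mathcal A_t$. Long jumps do not increase $U$. An inward step has probability at least $hR$, and an outward step has probability at most $h$. For $j\ge1$ this gives

$$
P_\beta U(j)-U(j)\le h\big(1+R^j(R-1)\big)-hR\big(1+R^{j-1}(R-1)\big)=h(1-R)\le-h/2.
$$

The same bound holds for $x\le-1$, and at $0$ the drift is at most $3h$. Lemma 2.1 gives $\omega_\beta(\{0\})\ge1/7$. Thus $\omega_\beta(A)\le6/7$ if $0\notin A$, while $\pi(A)\ge1/3$ if $0\in A$. Hence $a(t)\le6/7$.

*Tolerance $s$.* Suppose first that $\sigma:=s/(2h)\le t$. Let $\beta=s$ for long jumps and $\beta=\alpha$ otherwise. The chain is irreducible and, by the drift bound, positive recurrent. Its stationary distribution $\mu$ satisfies $\mu(0)\ge1/7$ and $\|\mu-\pi\|\le a(s)$.

For $j\ge1$ stationarity reads $(3+\sigma)\mu(j)=\mu(j-1)+2\mu(j+1)$. The characteristic equation $(1-2z)(1-z)=\sigma z$ has one root larger than $1$ and one root $z\in(0,1/2)$. Therefore

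$$
\mu(j)=\mu(0)z^j,\qquad 2z\ge1-\sigma .
$$

For $i\ge1$, balancing the flows into and out of $\{x\le-i\}$ gives

$$
2\mu(-i)=\mu(-i+1)+\sigma\sum_{j\ge1:\,\ell_j\ge i}\mu(j).
$$

We sum over $i$ and use $\pi(x<0)=\pi(0)$ and $\ell_j\ge R^j/2$. This yields

$$
2\|\mu-\pi\|\ge\mu(x<0)-\mu(0)=\sigma\sum_{j\ge1}\mu(j)\ell_j\ge\frac\sigma{14}\sum_{j\ge1}(zR)^j. \tag{3.6}
$$

As $zR\ge(1-\sigma)(1-t)\ge1-2t$, the last sum is at least $1/(4t)$. So $a(s)\ge s/(224ht)\ge s/(1344gt)$. For $s>2ht$, monotonicity gives $a(s)\ge1/112$. ∎

**Remark 3.2.** The zero–one law needs errors in both directions. Take $R=2$ in the example and admit only $\beta\ge\alpha$. The drift bound then holds at every tolerance, so each stationary distribution is within $6/7$ of $\pi$. On the other hand, (3.6) gives $\|\mu-\pi\|\ge(1-\sigma)/28$. With false acceptances alone, the worst stationary bias thus stays in $[1/56,6/7]$ as $s\downarrow0$.

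We do not know whether the exponent of $1-a(t)$ in (3.2) is optimal.

## 4. Applications

### 4.1. A logarithmic moment condition

We return to the setting of [19, Corollary 4.2]. Suppose that $V\colon G\to[1,\infty)$ satisfies

$$
\|P^n(x,\cdot)-\pi\|_V\le CV(x)\rho^n,\qquad PV\le\delta V+L, \tag{4.1}
$$

for all $x\in G$ and $n\in\mathbb N$. Here $\rho,\delta\in(0,1)$, $C,L\in(0,\infty)$, and $\|\nu\|_V=\sup_{|f|\le V}|\nu(f)|$. Assumption 2.1 then holds with $g\ge1-\rho$. Indeed, for bounded $f$ with $\pi(f)=0$ we have $\pi(fP^nf)=O(\rho^n)$, so the spectral measure of $f$ is carried by $[-\rho,\rho]$.

Condition (1.1) is necessary for the $V$-norm estimate of [19]. To see this, take $n=1$, $p_0=\delta_x$ and $\beta=\alpha+s(1-\alpha)$, for which $P_\beta V-PV=s(QV-PV)$. In total variation much less is needed.

**Theorem 4.1.** *Assume (4.1) and*

$$
\lambda_0:=1+\sup_x\int\log_+\frac{V(y)}{V(x)}\,Q(x,dy)<\infty .
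$$

*Let $R=4L/(1-\delta)$ and let $m\in\mathbb N$ satisfy $CR\rho^m\le1/2$. Then the algorithm is stable. For all $s\in(0,1]$, $\beta\in\mathcal A_s$ and initial distributions $p_0$,*

$$
\sup_n\|p_0P_\beta^n-p_0P^n\|\le s\left(\frac{6300}{g}\max\Big\{\frac{2\lambda_0}{1-\delta},\,m\Big\}+2+\frac{C\,p_0(V)}{1-\rho}\right).
$$

*Proof.* Put $t=\min\{(1-\delta)/(8\lambda_0),\,1/(4m)\}$ and let $\beta\in\mathcal A_t$. For every $r>0$,

$$
\beta\log r\le\min\{\alpha,\beta\}(r-1)+t\log_+r\le\alpha(r-1)+t+t\log_+r .
$$

We apply this with $r=(V(y)+R)/(V(x)+R)$, for which $\log_+r\le\log_+(V(y)/V(x))$. With $U=\log(V+R)$ and $S=\{V\le R\}$ we obtain

$$
P_\beta U-U\le(1-\delta)\frac{R/4-V}{V+R}+t\lambda_0\le(1-\delta)\Big(-\frac14+\frac58\,\mathbf 1_S\Big).
$$

Hence $\omega_\beta(S)\ge2/5$ by Lemma 2.1.

For $x\in S$ we have $\|P_\beta^m(x,\cdot)-\pi\|\le mt+1/4\le1/2$. Consequently, for all $x$, $j$ and $A$,

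$$
P_\beta^{j+m}(x,A)-\pi(A)\le1-\tfrac12P_\beta^j(x,S).
$$

Averaging over $j$ gives $a(t)\le4/5$. The assertion follows from (3.2), (3.3) and (4.1). ∎

### 4.2. Random walk Metropolis algorithms

Let $G=\mathbb R^d$, let $\pi$ have a Lebesgue density, and let $Q(x,\cdot)$ be the law of $x+Z$. We assume that $Z$ has a symmetric density that is bounded away from zero near the origin, and we use the Metropolis rule.

If the target density is positive and continuous, the chain is irreducible and aperiodic and compact sets are small [18, Theorem 2.2]. By [14, Theorem 16.0.1], condition (4.1) then holds for every continuous $V\ge1$ such that

$$
PV\text{ is locally bounded}\qquad\text{and}\qquad\limsup_{|x|\to\infty}\frac{PV(x)}{V(x)}<1 . \tag{4.2}
$$

**Theorem 4.2.** *Consider a random walk Metropolis algorithm as above.*

1. *If Assumption 2.1 holds and $\mathbb E|Z|=\infty$, then the algorithm is unstable.*
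2. *If $\pi$ is the standard Gaussian distribution, then (4.1) holds with $V(x)=e^{|x|}$, and the algorithm is stable if and only if $\mathbb E|Z|<\infty$.*

*Proof.* *Part 1.* For $v>0$ let $m(v)=\mathbb E\min\{|Z|,v\}$ and $h(v)=v/m(v)$. Both functions are nondecreasing, and $m(v)\to\infty$. The variables $\min\{|Z|,v\}/m(v)$ have mean one, are bounded by $h(|Z|)$, and tend to zero as $v\to\infty$. Dominated convergence therefore forces $\mathbb E\,h(|Z|)=\infty$.

Let $A=\{|x|>r\}$ with $\pi(A)\le1/2$, and start the exact chain at $y$ with $|y|\ge r+v$. If $\tau_A<\infty$, the proposed increments satisfy $\sum_{i\le\tau_A}\min\{|Z_i|,v\}\ge v$. Wald's identity gives

$$
\mathbb E_y[\tau_A]\ge h(v). \tag{4.3}
$$

If $|x|\le r$ and $|Z|\ge4r$, then $|x+Z|\ge r+|Z|/2$. Since $h(v/2)\ge h(v)/2$,

$$
\int\mathbb E_y[\tau_A]\,\pi Q(dy)\ge\tfrac14\,\mathbb E\big[h(|Z|)\mathbf 1_{|Z|\ge4r}\big]=\infty .
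$$

Letting $r\to\infty$, we conclude by Corollary 3.2.

*Part 2.* With $D=|x+Z|-|x|$ we have

$$
\frac{PV(x)}{V(x)}-1=\mathbb E\big[\alpha(x,x+Z)(e^D-1)\big].
$$

For $D>0$ and $|x|>1$ the integrand is at most $De^{-D(|x|-1)}\le1/(|x|-1)$. For $D\le0$ the proposal is accepted. The lower bound on the increment density gives an $\eta>0$ with $\mathbb P(D\le-\eta)\ge\eta$ for all large $|x|$. Also $PV(x)\le V(x)+e^{(|x|^2+1)/2}$. This proves (4.2).

Since $\lambda_0\le1+\mathbb E|Z|$, the equivalence follows from Theorem 4.1 and Part 1. ∎

**Remark 4.1.** On a Gaussian target, Student proposals with more than one degree of freedom have linear bias. With Cauchy proposals, Theorem 3.2 gives arbitrarily accurate approximations without a stationary distribution.

No choice of $V$ in (4.1) makes (1.1) hold in the Student case. Indeed, convergence is uniform on $S=\{V\le2L/(1-\delta)\}$, so $S$ is bounded. Outside $S$ we have $PV\le\delta'V$ with $\delta'=(1+\delta)/2$. Optional stopping and Jensen's inequality give $V(y)\ge(1/\delta')^{\mathbb E_y[\tau_{S^c}]}$. By (4.3), $V$ grows at least exponentially, so (1.1) would require an exponential moment of $Z$.

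**Corollary 4.1 (The logarithm is optimal).** *Let $\psi\colon(0,\infty)\to[0,\infty)$ be nondecreasing with $\liminf_{r\to\infty}\psi(r)/\log r=0$. Then there is an unstable random walk Metropolis algorithm on $\mathbb R$ that satisfies (4.1) and*

$$
\sup_x\int\psi\Big(\frac{V(y)}{V(x)}\Big)\,Q(x,dy)<\infty .
$$

*Proof.* Take the standard Gaussian target and $V(x)=e^{|x|}$. For $i\ge1$ choose $z_i\ge2^{i+1}$ with $\psi(e^{z_i})\le2^{-i}z_i$. Let $Z$ be symmetric, with $|Z|$ uniform on $[z_i-1,z_i]$ with probability $1/z_i$ and uniform on $[0,1]$ with the remaining probability. Then $\mathbb E|Z|=\infty$, while the supremum is at most $\mathbb E\,\psi(e^{|Z|})\le\psi(e)+1$. Apply Theorem 4.2. ∎

### 4.3. Instability with Gaussian proposals

Our last example modifies a Gaussian target on a sequence of rhombi. Inside each rhombus the density increases away from the origin. One false acceptance near the inner corner then sends the chain on a very long excursion.

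**Theorem 4.3.** *There is a positive $C^\infty$ density on $\mathbb R^2$, bounded by a multiple of the standard Gaussian density, for which the random walk Metropolis algorithm with $Z\sim\mathcal N(0,I_2)$ satisfies (4.1) and is unstable. For every $s\in(0,1]$, some $P_\beta$ with $\beta\in\mathcal A_s$ has no stationary distribution.*

*Proof.* *Construction.* Let $l_1=100$ and define

$$
r_n=\exp(l_n^3),\qquad k_n=l_n+2r_n,\qquad l_{n+1}=2k_n .
$$

Put

$$
\varphi_n(x)=|x_1-l_n-r_n|+2|x_2|-r_n,\qquad D_n=\{\varphi_n<0\},\qquad N_n=\{\varphi_n\le30\}.
$$

The function $\varphi_n$ is $\sqrt5$-Lipschitz, and the rhombus $D_n$ has its left and right corners at $(l_n,0)$ and $(k_n,0)$. The sets $N_n$ are disjoint, and the gaps between them tend to infinity.

Choose smooth functions $\chi_n\colon\mathbb R^2\to[0,1]$ supported in $D_n$, such that $\chi_n=1$ on $\{\varphi_n\le-1\}$ and $D_n\cap\{\chi_n<1\}$ has area at most $1/n$. Set

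$$
\Phi_0(x)=\frac{|x|^2}2,\qquad \Phi_n(x)=k_n(3k_n-x_1),\qquad \Phi=\Phi_0+\sum_{n\ge1}\chi_n(\Phi_n-\Phi_0).
$$

On $N_n$ we have $|x|\le k_n+30$, and hence $\Phi_0\le\Phi\le\Phi_n$. Outside the rhombi, $\Phi=\Phi_0$. Let $\pi$ have density proportional to $e^{-\Phi}$.

*Geometric ergodicity.* Following [7, 18], we use $V=e^{\Phi/2}$. We claim that, for large $|x|$, there is a unit ball with centre within distance $6$ of $x$ on which $\Phi\le\Phi(x)-|x|/4$. There are three cases.

- If $\varphi_n(x)\le-1$ for some $n$, take the centre $x+(2,0)$. The ball lies in $N_n$, and on it $\Phi\le\Phi_n\le\Phi(x)-k_n\le\Phi(x)-|x|$.
- If $\varphi_n(x)\ge7$ for all $n$, take the centre $x-2x/|x|$. Since $3\sqrt5<7$, the ball meets no rhombus. Its points satisfy $|y|\le|x|-1$.
- If $-1<\varphi_n(x)<7$ for some $n$, assume by symmetry that $x_2\ge0$ and take the centre $x'=x+(-4,4)$. Then $3\le\varphi_n(x')\le19$, so the ball lies in $N_n\setminus D_n$. Moreover, $2x_2\le7+x_1-l_n\le x_1$, whence $x_1-x_2\ge|x|/\sqrt5$. For large $|x|$ this gives $|x'|^2\le|x|^2-8|x|/\sqrt5+32\le(|x|-3/2)^2$. Points of the ball thus satisfy $|y|\le|x|-1/2$.

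In the last two cases $\Phi(y)=\Phi_0(y)\le\Phi_0(x)-|x|/4$, which proves the claim. With $D=\Phi(x+Z)-\Phi(x)$, there is therefore a $p>0$ such that $\mathbb P(D\le-|x|/4)\ge p$ for all large $|x|$.

Next we show that $\mathbb P(|D|\le M)\to0$ as $|x|\to\infty$, for every fixed $M$. A ball of fixed radius around $x$ eventually meets at most one $D_n$, with $n\to\infty$. In this ball, $\Phi$ equals $\Phi_0$ or $\Phi_n$ outside a set of area $1/n$. The remaining points $y$ with $|\Phi(y)-\Phi(x)|\le M$ lie in an annulus of width $O(M/|x|)$ or in a strip of width $2M/k_n$. Their area within the ball tends to zero. Letting the radius grow proves the assertion.

Now

$$
\frac{PV(x)}{V(x)}-1=\mathbb E\big[\min\{1,e^{-D}\}(e^{D/2}-1)\big].
$$

The integrand is nonpositive for $D\le0$ and at most $e^{-D/2}$ for $D>0$. Hence $PV\le2V$, and the upper limit of the right-hand side is at most $-p+e^{-M/2}$ for every $M$. So (4.2) holds.

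*Exit times.* As long as the state and the proposal lie in $\{\varphi_n\le-1\}$, the exact chain follows the random walk $S_j=\xi_1+\dots+\xi_j$ with

$$
\xi_i=Z_i\,\mathbf 1\{Y_i\le\exp(k_nZ_{i,1})\},
$$

where $Z_i$ are the proposed increments and $Y_i$ are independent and uniform on $[0,1]$. We have $\mathbb E\xi_i=(v,0)$ with $(2\pi)^{-1/2}-1/k_n\le v\le(2\pi)^{-1/2}$, where $\pi$ here denotes the usual constant. In particular $v\in[1/3,1/2]$.

Since $|\xi_i|\le|Z_i|$, there is an absolute constant $c_0$ with

$$
\mathbb E\big(|S_j-(vj,0)|+|Z_{j+1}|\big)^4\le c_0(j+1)^2 .
$$

By Markov's inequality and a union bound, there is an absolute constant $\varrho\ge5$ such that, with probability at least $1/2$,

$$
|S_j-(vj,0)|+|Z_{j+1}|\le\frac{j+\varrho}{10}\qquad\text{for all }j\ge0. \tag{4.4}
$$

Let $y$ lie in the unit ball around $(l_n+\varrho,0)$, and let $n$ be so large that $r_n\ge2\varrho$. On the event (4.4), both $y+S_j$ and $y+S_j+Z_{j+1}$ lie within $0.3(\varrho+vj)$ of the point $(l_n+\varrho+vj,0)$. For $j\le r_n$, the value of $\varphi_n$ at this point is $-(\varrho+vj)$. At the two random points we therefore have

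$$
\varphi_n\le-(1-0.3\sqrt5)(\varrho+vj)\le-1 .
$$

By induction, $X_j=y+S_j\in D_n$ for all $j\le r_n$. Hence $\mathbb E_y[\tau_{D_n}]\ge r_n/2$.

Since $|y-x|^2/2\le|x|^2+|y|^2$, the density of $\pi Q$ is at least a constant multiple of $e^{-|y|^2}$. For some $c>0$ it follows that

$$
\int\mathbb E_y[\tau_{D_n}]\,\pi Q(dy)\ge c\,\exp\big(l_n^3-(l_n+\varrho+1)^2\big)\to\infty .
$$

The rhombi are disjoint, so $\pi(D_n)\to0$. Corollary 3.2 gives instability, and Theorem 3.2 gives the last assertion. ∎
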